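\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\TI}{T_{\mathsf{I}}}
\newcommand{\cM}{\mathsf{M}^{(c)}}
\newcommand{\bad}{\mathcal{D}}
\newcommand{\Pe}{\mathsf{P}_e}
\newcommand{\hrho}{\widehat{\rho}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{A Short Proof for Sparsity-Constrained\\ Community-Based Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we revisit a theorem of Jain, Cardone and Mohajer on the number
of size-limited pooled tests needed to find the infected families in a
community. Its original proof computes the expected scores of a threshold
decoder exactly and then estimates their difference. We show that both steps
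can be dropped. An infected family scores whenever one of its own infected
members is pooled, whereas a union bound shows that a healthy family scores at
most half as often. Markov's inequality, applied to an exponential of the
score, then completes the proof. The argument is self-contained and uses the
same test design and decoder. It covers the full parameter range of the theorem
and lowers its constant from $64\e^4\approx 3494$ to $25$.
\end{abstract}

\section{Introduction}
Group testing (GT) locates the infected individuals of a population by testing
pools of samples~\cite{dorfman}. Two practical features affect the number of
tests. First, infections may cluster in families, as in the \emph{community}
model of~\cite{nikolopoulos}. Second, the size of a pool may be limited, which
is known as a \emph{sparsity constraint}~\cite{gandikota,price}.

Jain, Cardone and Mohajer~\cite{jcm} treated the two features together. Each of
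their tests pools a few random representatives from each of several random
families, and a family is declared infected if it takes part in enough positive
tests. Their main result~\cite[Theorem~1]{jcm} bounds the number of tests after
which this rule is correct with high probability. The only earlier proof that
we know of is the one in~\cite{jcm}. It rests on a four-part proposition about
sums of ratios of binomial coefficients, and it also uses a monotonicity
property obtained by differentiation.

In this work, we give a proof that needs neither. The main observation is that
the decoder does not require accurate estimates of the expected scores: a crude
lower bound for infected families and a crude upper bound for healthy ones are
already a factor of two apart. The complete argument is in
Section~\ref{sec:proof}.

\smallskip
\noindent\textbf{Notation.} We write $[k]$ for $\{1,\dots,k\}$ and $\log$ for
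the natural logarithm, and we set $\binom{a}{b}=0$ when $b>a$.

\begin{table}[t]
\caption{Main symbols.}
\label{tab:symbols}
\centering
\begin{tabular}{|c||l|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline\hline
$F,\ M,\ n$ & Family count, family size, population size\\
$\bad,\ k_f$ & The infected families and their count\\
$\mathcal{B}_f,\ k_m$ & The infected members of $f\in\bad$ and their count\\
$\rho_T$ & Limit on the pool size\\
$\rho,\ r$ & Families per test, representatives per family\\
$\alpha$ & Chance that the representatives of $f\in\bad$ meet $\mathcal{B}_f$\\
$\TI,\ d$ & Test count, decoding threshold\\
\hline
\end{tabular}
\end{table}

\section{System Model}
We work in the model of~\cite{jcm}; see Table~\ref{tab:symbols}. A population
of size $n=FM$ is split into $F$ families of size $M$. The infected families
form an unknown set $\bad\subseteq[F]$ of size $k_f$, where $1\le k_f\le F/2$.
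Each $f\in\bad$ contains an unknown set $\mathcal{B}_f$ of $k_m\ge1$ infected
members, and everyone else is healthy. A test pools at most $\rho_T$
individuals, for a given positive integer $\rho_T$, and it is positive exactly
when the pool contains an infected individual.

The task is to recover $\bad$, and $\Pe$ denotes the probability of failing to
do so. We regard $\bad$ and the sets $\mathcal{B}_f$ as arbitrary but fixed, so
that only the test design is random. By averaging, our bounds also hold under
the uniform prior of~\cite{jcm}.

\section{Preliminaries and Related Results}
\subsection{Threshold Decoding}
Classifying each item by thresholding a count of test outcomes, and analyzing
the count with Chernoff's method~\cite{chernoff}, is standard in noisy
GT~\cite{chan,cheraghchi,arpino}. The works~\cite{cheraghchi,arpino} do so in
the \emph{dilution} model, where a pooled defective item affects the outcome
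only with some probability. As observed in~\cite{jcm}, sampling
representatives creates noise of this kind.

\subsection{Collision Bounds}
Bounding the chance that a healthy item shares a test with a defective one by a
union bound is also a known device. For noiseless size-constrained tests, it
appears in~\cite[Lemma~B.1]{price}. A bound of the same shape as
our~\eqref{eq:healthy} occurs in~\cite{attacked}, which studies a threshold
decoder for attacked workers in distributed computing and also estimates a
difference of expected scores separately. We claim no novelty for these tools.
Our contribution is to show that they suffice for the theorem of~\cite{jcm},
with no estimate of such a difference.

\section{The GT Scheme}
The scheme below is the first stage of the algorithm of~\cite{jcm}. The second
stage, which searches inside the families that were found, plays no role in the
theorem. Fix $\rho\in[\hrho]$, and let
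\begin{equation}\label{eq:rho}
\hrho=\min\left\{\rho_T,\left\lfloor\frac{F}{2k_f}\right\rfloor\right\},
\quad
r=\min\left\{M,\left\lfloor\frac{\rho_T}{\rho}\right\rfloor\right\}.
\end{equation}
The cap $r\le M$ is implicit in~\cite{jcm}, since a family cannot supply more
than $M$ representatives.

\smallskip
\noindent\textbf{Test design:} For each test $t\in[\TI]$, a uniformly random
set of $\rho$ families is \emph{selected}. These sets are the rows of the
contact matrix $\cM\in\{0,1\}^{\TI\times F}$. In addition, each family $f$
draws a uniformly random set $\mathcal{R}_{f,t}$ of $r$ of its members. All
these choices are independent. Test $t$ pools the sets $\mathcal{R}_{f,t}$ of
the selected families, so it contains $\rho r\le\rho_T$ individuals.
\hfill$\square$

\smallskip
\noindent\textbf{Active families:} A family $f\in\bad$ is \emph{active} in test
$t$ if $\mathcal{R}_{f,t}$ meets $\mathcal{B}_f$. This event is independent of
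$\cM$ and has probability
\begin{equation}\label{eq:alpha}
\alpha=1-\binom{M-k_m}{r}\Big/\binom{M}{r}>0,
\end{equation}
which depends on $\rho$ through $r$. A test is positive exactly when some
infected family is both selected and active in it. \hfill$\square$

\smallskip
\noindent\textbf{The $d$-threshold decoder:} Set $S_{f,t}=1$ if $f$ is selected
in test $t$ and that test is positive, and $S_{f,t}=0$ otherwise. The decoder
outputs the families whose \emph{score} $S_f=\sum_{t=1}^{\TI}S_{f,t}$ is at
least $d$. \hfill$\square$

\begin{theorem}\label{thm:main}
Let $\lambda>0$. For every $\rho\in[\hrho]$ and every integer
\begin{equation}\label{eq:T}
\TI\ge\frac{24(1+\lambda)F\log(n)}{\rho\alpha},
\end{equation}
the $d$-threshold decoder achieves $\Pe\le n^{-\lambda}$ with
\begin{equation}\label{eq:d}
d=\frac{7\mu}{24\log(3/2)},\quad\text{where }\ \mu=\frac{\TI\,\alpha\rho}{F}.
\end{equation}
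In particular, for a suitable pair $(\rho,d)$, the number of tests needed for
$\Pe\le n^{-\lambda}$ is at most
\begin{subequations}\label{eq:main}
\begin{equation}\label{eq:min}
\min_{\rho\in[\hrho]}\frac{\zeta(1+\lambda)F\log(n)}{\rho\alpha}
\le\frac{\zeta(1+\lambda)F\log(n)}{\varphi(\hrho)},
\end{equation}
where $\zeta=25$ and
\begin{equation}
\varphi(\rho)=\rho\left(1-\left(1-\frac{k_m}{M}\right)^{\frac{\rho_T}{2\rho}}\right).
\end{equation}
\end{subequations}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

Theorem~1 of~\cite{jcm} is the statement~\eqref{eq:main} with $\zeta=64\e^4$,
under the further assumption $k_f\ge2$ (the function $\varphi$ is called $f$
there). It therefore follows from Theorem~\ref{thm:main}.

\begin{rem}
The proof of the first assertion uses only the following facts about activity:
it has probability $\alpha$, it is independent of $\cM$, and it is independent
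from test to test. Hence, it also applies to the dilution model with $n$ items,
$k\le n/2$ defectives and activation probability $\alpha$. Taking $F=n$ and
$\rho=\lfloor n/(2k)\rfloor\ge n/(4k)$ shows that at most
$100(1+\lambda)k\log(n)/\alpha$ tests are needed. This is an explicit form of
\cite[Remark~1]{jcm}.
\end{rem}

\section{Analysis and Comparison}
Theorem~\ref{thm:main} also yields an explicit form of the order-wise bound
in~\cite[Corollary~1]{jcm}.

\begin{corollary}\label{cor:order}
The number of tests in~\eqref{eq:min} is at most
\[
25(1+\lambda)\left(4k_f+\frac{3n}{\rho_Tk_m}\right)\log(n).
\]
\end{corollary}
\begin{proof}
See the Appendix.
\end{proof}

Our proof of Theorem~\ref{thm:main} is shorter than that of~\cite{jcm} for two
reasons.

\smallskip
\noindent\textbf{$\bullet$ Separating the scores.} In~\cite[Proposition~1]{jcm},
the expected scores are expanded over the number of active families. The
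resulting upper bound for a healthy family is the quantity $\mu$
in~\eqref{eq:d}. This equals the obvious lower bound for an infected family, so
no gap is left, and the difference of the two exact expressions has to be
estimated as well. A union bound gives $\mu/2$ for a healthy family, which
removes the need for both the expansions and the difference.

\smallskip
\noindent\textbf{$\bullet$ Choosing $\rho$.} The proof in~\cite{jcm} maximizes
$\varphi$ by calculus~\cite[Proposition~2]{jcm}. Since our guarantee holds for
each $\rho\in[\hrho]$, it holds for the minimizer in~\eqref{eq:min}, and there
is no need to locate it.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The tests are independent and identically distributed. Thus, $S_f$ is binomial
with $\TI$ trials and success probability $p_f=\mathbb{P}[S_{f,t}=1]$. We first
separate the values of $p_f$.

\begin{prop}\label{prop:gap}
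We have $p_f\ge\alpha\rho/F$ if $f\in\bad$, and $p_f\le\alpha\rho/(2F)$ if
$f\notin\bad$.
\end{prop}
\begin{proof}
A family $f\in\bad$ is selected and active with probability $\alpha\rho/F$, and
in that case $S_{f,t}=1$.

For $f\notin\bad$, the event $S_{f,t}=1$ requires some $g\in\bad$ to be active
and selected together with $f$. Hence,
\begin{equation}\label{eq:healthy}
p_f\stackrel{\rm(a)}{\le}k_f\,\alpha\,\frac{\rho(\rho-1)}{F(F-1)}
\stackrel{\rm(b)}{\le}\frac{k_f\rho}{F}\cdot\frac{\alpha\rho}{F}
\stackrel{\rm(c)}{\le}\frac{\alpha\rho}{2F},
\end{equation}
where (a) is the union bound over $g$; (b) uses $\rho\le F$; and (c) uses
$\rho\le F/(2k_f)$.
\end{proof}

We now bound the error probability. For every $z>0$, the inequality
$1+x\le\e^x$ gives
\begin{equation}\label{eq:pgf}
\mathbb{E}\big[z^{S_f}\big]=\big(1+(z-1)p_f\big)^{\TI}\le\e^{(z-1)\TI p_f}.
\end{equation}
By Proposition~\ref{prop:gap}, $\TI p_f\le\mu/2$ for $f\notin\bad$ and
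$\TI p_f\ge\mu$ for $f\in\bad$. By~\eqref{eq:d}, $(3/2)^d=\e^{7\mu/24}$. We
apply Markov's inequality and~\eqref{eq:pgf}, with $z=3/2$ for $f\notin\bad$
and $z=2/3$ for $f\in\bad$, and obtain
\begin{align*}
f\notin\bad:\quad\mathbb{P}[S_f\ge d]&\le(3/2)^{-d}\,\e^{\mu/4}=\e^{-\mu/24},\\
f\in\bad:\quad\mathbb{P}[S_f<d]&\le(3/2)^{d}\,\e^{-\mu/3}=\e^{-\mu/24}.
\end{align*}
Condition~\eqref{eq:T} says that $\mu\ge24(1+\lambda)\log(n)$. Summing over the
$F\le n$ families, we get
\[
\Pe\le F\e^{-\mu/24}\le n^{-\lambda},
\]
which is the first assertion.

To deduce~\eqref{eq:main}, choose $\rho\in[\hrho]$ to minimize
$x=(1+\lambda)F\log(n)/(\rho\alpha)$. Since $x\ge2\log2>1$, the choice
$\TI=\lceil24x\rceil$ satisfies~\eqref{eq:T} and is at most $25x$.

The inequality in~\eqref{eq:min} follows once we show that
$\rho\alpha\ge\varphi(\rho)$ at $\rho=\hrho$. If $r=M$, then $\alpha=1$ and
this is clear. Otherwise, $r=\lfloor\rho_T/\rho\rfloor\ge\rho_T/(2\rho)$,
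because $\rho\le\rho_T$. Draw the representatives of an infected family one at
a time. As long as only healthy members have been drawn, the next one is
healthy with probability at most $1-k_m/M$. Therefore,
\[
1-\alpha\le\left(1-\frac{k_m}{M}\right)^{r}
\le\left(1-\frac{k_m}{M}\right)^{\frac{\rho_T}{2\rho}},
\]
that is, $\rho\alpha\ge\varphi(\rho)$. Theorem~\ref{thm:main} is proved.
\hfill$\blacksquare$

\appendix[Proof of Corollary~\ref{cor:order}]
Let $u=\rho_Tk_m/(2\hrho M)$. Then,
\[
\varphi(\hrho)\ge\hrho\,(1-\e^{-u})\ge\frac{\hrho\,u}{1+u},
\]
where the two steps use $1-k_m/M\le\e^{-k_m/M}$ and $\e^u\ge1+u$, respectively.
Also, $\lfloor F/(2k_f)\rfloor\ge F/(4k_f)$, so
$F/\hrho\le4k_f+F/\rho_T$. Since $F\le n/k_m$, we arrive at
\[
\frac{F}{\varphi(\hrho)}\le\frac{F}{\hrho}+\frac{2n}{\rho_Tk_m}
\le4k_f+\frac{3n}{\rho_Tk_m}.
\]
Inserting this into~\eqref{eq:min} gives the claim.

\end{document}
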